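\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\Hs}{\{0,1\}^s}
\newcommand{\cM}{\mathcal M_{d,B,s}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\bL}{\mathbf L}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\oR}{\overline R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
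\renewcommand{\ge}{\geqslant}

\title{Support Selection in Monotone Regression on the Boolean Hypercube: Streaming, Query and Low-Degree Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A monotone function \(f:\Hd\to[0,1]\), with total quadratic influence at most \(B\), depends on \(s\) unknown coordinates and is observed with sub-Gaussian noise at \(n\) uniform points. For fixed \(B\), and for \(s\) of order \(\log n\) with \(2^s\ge n^{1+\epsilon}\), Biau obtained the risk \(B/s+\lambda\), where \(\lambda=s\log(d)/n\), by searching over all supports. In the same setting, we show that this rate is minimax for \(\lambda\le1\), and we study what is lost without the search. A forward screening estimator, whose running time is nearly linear in \(d\), has risk \(O(B/s+\Psi)\), where \(\Psi\asymp1/\log(e/\lambda)\) for \(1/s\le\lambda\le1\) and \(\Psi\asymp\sqrt{s\lambda}/\log(s/\lambda)\) for \(\lambda\le1/s\). Whenever \(\Psi\ge B/s\), and for each fixed \(\theta<1\), we prove a matching lower bound for three classes of estimators: those that stream the columns of the design with passes times memory at most \(d^\theta\), those that ask at most \(d^{\theta s}\) statistical queries, and low-degree polynomials. For instance, when \(\log d\asymp n/\log^2n\), the minimax risk is of order \(1/\log n\), whereas these estimators cannot go below \(1/\log\log n\). The proofs rest on monotone functions that are extremal for Talagrand's inequality and reveal little even when any \(\theta s\) of their coordinates are examined jointly.
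\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Context and motivation}

A response often increases with each of a few binary risk factors, hidden among a very large number of recorded ones. To find them, one can fit a model on every candidate subset, or one can screen the factors one at a time. Screening fails for general regression functions, as parities show. For a monotone function, however, every relevant factor is positively correlated with the response, and screening is usually considered to settle the matter. This paper measures how much it loses and asks whether the loss can be avoided.

We work in the unknown-support model of \citet{biauB}. The data are
\begin{equation}\label{eq:model}
  Y_j=f(X_j)+\varepsilon_j,\qquad j=1,\ldots,n,
\end{equation}
with uniform design on \(\Hd\) and sub-Gaussian noise. The target belongs to the class \(\cM\) of monotone functions with values in \([0,1]\), total quadratic influence at most \(B\), and at most \(s\) active coordinates. For fixed \(B\) and \(s\) in a window of order \(\log n\) (Assumption~\ref{ass:window} below), Biau's Theorem~4.5 states that the minimax risk satisfies, for large \(n\),
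\begin{equation}\label{eq:biau}
  c\,\frac Bs\le R_n^*(\cM)\le C\Bigl(\frac Bs+\frac1n\log\binom ds\Bigr).
\end{equation}
The lower bound does not involve \(d\), and the estimator behind the upper bound fits all \(\binom ds\) supports. One may therefore hope for a smaller selection term, or for a cheaper estimator. We write
\[
  \lambda=\frac{s\log d}{n},
\]
which has the order of the selection term as soon as \(d\ge s^2\).

\subsection*{The screening principle}

A marginal effect stands out from \(d\) spurious ones when it exceeds \(\tau=\sqrt{\log(d)/n}\). Suppose that all active coordinates fall below this level. Their squared marginal effects then add up to at most \(s\tau^2=\lambda\). Since the increments of \(f\) lie in \([0,1]\), their quadratic influences add up to at most \(\min(B,s\tau)\). The inequality of \citet{talagrand1994} then bounds the variance of \(f\) by
\begin{equation}\label{eq:Psi}
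  \Psi=\min\Bigl\{1,\ \Phi\bigl(\min(B,\sqrt{s\lambda}),\lambda\bigr)\Bigr\},
  \qquad\text{where}\quad
  \Phi(b,a)=\frac{b}{\log(e+b/a)} .
\end{equation}
This suggests that screening should have risk \(B/s+\Psi\), and Proposition~\ref{prop:screening} confirms it for a forward version. The table compares the orders of the two rates under Assumption~\ref{ass:window}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Selection cost & Minimax rate & Screening rate \(B/s+\Psi\)\\
\midrule
\(1/s\le\lambda\le1\) & \(\lambda\) & \(1/\log(e/\lambda)\)\\
\(s^{-3}\log^2s\le\lambda\le1/s\) & \(1/s\) & \(\sqrt{s\lambda}/\log s\)\\
\(\lambda\le s^{-3}\log^2s\) & \(1/s\) & \(1/s\)\\
\bottomrule
\end{tabular}
\end{center}

In the last row, which contains all dimensions polynomial in \(n\), the exhaustive search is superfluous. The other rows require \(\log d\) to be within a polylogarithmic factor of \(n\). The first row is the range in which the selection term of \eqref{eq:biau} matters, and there the screening rate decreases only logarithmically with \(\lambda\).

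\subsection*{Single coordinates versus large groups}

One might expect to move gradually from one column of the table to the other by testing pairs of coordinates, then triples, and so on. The classical extremal example for Talagrand's inequality, the tribes function of \citet{benor1990}, supports this expectation. Its marginal effects are very small, but a single tribe, made of about \(\log_2s\) coordinates, carries a much stronger signal.

Theorem~\ref{thm:example} shows that this is not so in general. For each \(\theta<1\), it gives an extremal function for which \emph{every} group of at most \(\theta s\) coordinates carries no more signal per coordinate, up to a constant, than the screening threshold. Looking jointly at \(99\%\) of the true support is then of no help.

\subsection*{Contributions and relation to the literature}

The main result is Theorem~\ref{thm:lower}. It gives the lower bound \(c\Psi\) for the three restricted classes of estimators defined in Section~\ref{sec:model}, when \(s\) is large, \(d\) is at least a fixed power of \(s\), and \(n\le s^5\log d\). In the query model it allows \(d^{\theta s}\) queries, so the exponent is nearly that of the exhaustive search. Corollary~\ref{cor:rates} combines it with the screening bound, and supplies the missing term in the lower bound of \eqref{eq:biau}. No complexity conjecture is used, and no lower bound is claimed for arbitrary polynomial-time algorithms.

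Screening is classical in statistics \citep{fan2008} and in the learning of monotone functions \citep{odonnell2007}. \citet{gamarnik2019} study integer and linear programs for sparse isotonic regression. The closest estimator to ours is that of \citet{biauA}, who combines marginal screening with Fourier projection under an \(L^1\)-influence budget, for \(\log d\le n^{1-\epsilon}\). The closest lower bound is that of \citet{dachman2015}, who show that \emph{agnostic} learning of monotone \(s\)-juntas takes \(d^{\Omega(\sqrt s/\log s)}\) statistical queries. Their labels come from a non-monotone function. Here the model is well specified, and the difficulty comes from the sample size.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:estimator} describes the estimator. The lower bounds are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. All proofs are in the Appendix.

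\section{Statistical model and restricted estimators}\label{sec:model}

\subsection*{Model, risk, and Fourier notation}

In \eqref{eq:model}, the \(X_j\) are independent and uniform on \(\Hd\). The errors are i.i.d., centered, independent of the design, and satisfy \(\E e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}\) for all real \(t\). Norms, inner products and variances of functions on a cube refer to the uniform measure. The worst-case risk of an estimator is
\[
  \oR(\wh f)=\sup\E\norm{\wh f-f}_2^2,
\]
where, as in \citet{biauB}, the supremum runs over \(f\in\cM\) and over all admissible error laws. Its infimum over all estimators is \(R_n^*(\cM)\). We write \(\bY=(Y_1,\ldots,Y_n)\), and \(X^i\in\{0,1\}^n\) for the \(i\)-th column of the design.

Let \(\chi_S(x)=\prod_{i\in S}(2x_i-1)\) and \(\wh f(S)=\langle f,\chi_S\rangle\). Let \(\Delta_if(x)\) be the increment of \(f\) when \(x_i\) goes from \(0\) to \(1\). The total quadratic influence, or Fourier--Sobolev energy, is
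\[
  I^{(2)}(f)=\sum_i\norm{\Delta_if}_2^2=4\sum_S|S|\,\wh f(S)^2 .
\]
Hence \(\Var f\le I^{(2)}(f)/4\), which is Poincar\'e's inequality, and the Fourier mass above degree \(D\) is at most \(I^{(2)}(f)/(4(D+1))\). Denote by \(\E_T\) the conditional expectation given the coordinates in a set \(T\). The energy visible from \(T\) is
\[
  I_T(f)=I^{(2)}(\E_Tf)=\sum_{i\in T}\norm{\E_T\Delta_if}_2^2 .
\]
The function \(\Phi\) of \eqref{eq:Psi}, extended by \(\Phi(b,0)=0\), is homogeneous of degree one and nondecreasing in each argument. The binary entropy function is \(H_2\).

\begin{assumption}[Logarithmic window]\label{ass:window}
The parameters \(B,\sigma,\epsilon,C_0>0\) are fixed, \(d\ge s\), and
\[
  (1+\epsilon)\log_2n\le s\le C_0\log_2n .
\]
\end{assumption}

\subsection*{Three classes of estimators}

Fix \(\theta\in(0,1)\). We call an estimator, possibly randomized, \emph{\(\theta\)-restricted} if it belongs to one of the following classes.

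\paragraph{Streaming estimators.}
The estimator has permanent access to \(\bY\) and to its random seed. It makes \(P\) passes over the columns \(X^1,\ldots,X^d\), in this order, and carries \(m\) bits from one column to the next, with \(Pm\le d^\theta\). Its output is a function of \(\bY\), the seed, and the final memory state. Its computations are otherwise unlimited.

\paragraph{Query estimators.}
The estimator does not see the sample. It adaptively submits at most \(d^{\theta s}\) pairs \((\psi,\delta)\), where \(\psi:\Hd\times\R\to[0,1]\) is measurable and the numbers \(\delta\in(0,1/2]\) sum to at most one. It receives an approximation of \(\E\psi(X_1,Y_1)\) with error at most
\begin{equation}\label{eq:tolerance}
  \max\Biggl\{\sqrt{\frac{\Var(\psi(X_1,Y_1))\log(1/\delta)}{n}},\ \frac{\log(1/\delta)}{n}\Biggr\}.
\end{equation}
The supremum in \(\oR\) also runs over the admissible answers. Up to a constant, \eqref{eq:tolerance} is the accuracy of a sample mean at confidence \(1-\delta\). This is a version of the statistical query model \citep{kearns1998,feldman2017}, calibrated for multiple testing as in \citet{wang2015}.

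\paragraph{Low-degree estimators.}
The estimator has the form
\[
  \wh f=\sum_{M\subseteq[n]\times[d]}h_M\prod_{(j,i)\in M}(2X_{ji}-1),
\]
where each \(h_M\) is a function on \(\Hd\) that depends arbitrarily on \(\bY\) and the seed. Every set \(M\) in the sum must meet at most \(\theta s\) columns or at most \(s\log(d)/(40\log s)\) rows. This combines the coordinate degree of \citet{hopkins2018} with the samplewise degree of \citet{brennan2021}. The class contains every sum of statistics that each depend on \(\bY\) and on \(\theta s\) columns. An example is marginal thresholding followed by an unclipped Fourier projection of degree at most \(\theta s\).

\section{The forward screening estimator}\label{sec:estimator}

We work under Assumption~\ref{ass:window}. Choose \(\eta\in(0,1/2)\) with \(C_0H_2(\eta)\le1/4\), and put \(D=\lfloor\eta s\rfloor\). The number of subsets of \([s]\) of size at most \(D\) is then \(N\le2^{sH_2(\eta)}\le n^{1/4}\). Set
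\[
  \ell=\max(\log d,\sqrt n),\qquad \tau=\sqrt{\ell/n},\qquad a=1+2\sigma .
\]

Each candidate coordinate will be tested against nonnegative functions of the coordinates already selected. If \(\log d<\sqrt n\), let \(\cN\) be empty. Otherwise, take all Walsh polynomials on \(\Hs\) of degree at most \(D\) whose coefficients are multiples of \(1/n\) in \([-1,1]\), clip them to \([0,1]\), and call the resulting family \(\cN\). Note that \(|\cN|\le(2n+1)^N=e^{o(\sqrt n)}\). For \(A\subseteq[d]\) with \(|A|=k<s\), let \(\cU(A)\) consist of the constant \(1\) and of the functions
\[
  x\longmapsto 2^{-(s-k)}\sum_{z\in\{0,1\}^{s-k}}\bigl|\Delta_{k+1}g(x_A,z)\bigr|,\qquad g\in\cN .
\]
Let \(n_1=\lfloor n/2\rfloor\), and let \(W_j\) be \(Y_j\) clipped to \([-2\sigma,1+2\sigma]\). For \(i\notin A\) and \(u\in\cU(A)\), define
\[
  Z(i,u)=\frac1{n_1}\sum_{j\le n_1}W_j\,\chi_{\{i\}}(X_j)\,u(X_j),
  \qquad
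  t(u)=8a\bigl(\tau\norm u_2+\tau^2\bigr).
\]

Start from \(A=\emptyset\). As long as \(|A|<s\) and \(Z(i,u)>t(u)\) for some \(i\notin A\) and \(u\in\cU(A)\), add the smallest such \(i\) to \(A\). Then estimate each \(\wh f(S)\) with \(S\subseteq A\) and \(|S|\le D\) by the average of \(Y_j\chi_S(X_j)\) over \(j>n_1\). The estimator \(\wh f_{\rm scr}\) is the corresponding polynomial, clipped to \([0,1]\).

\begin{proposition}[Screening risk bound]\label{prop:screening}
Under Assumption~\ref{ass:window}, there exist \(C=C(\sigma,C_0)\) and \(n_0=n_0(B,\sigma,C_0)\) such that, for \(n\ge n_0\),
\[
  \oR(\wh f_{\rm scr})\le C\Bigl(\frac Bs+\Psi\Bigr).
\]
If \(\log d\ge\sqrt n\), the same bound is achieved with \(d^{1+o(1)}\) queries of accuracy \eqref{eq:tolerance}.
\end{proposition}

\paragraph{Computation and tuning.}
The estimator does not use \(B\). It makes at most \(s\) passes over the columns and stores only the selected ones with their indices, which takes \(O(s(n+\log d))\) bits. Since \(2^s\le n^{C_0}\) and \(1+|\cN|=d^{o(1)}\), it runs in \(d^{1+o(1)}n^{O(1)}\) arithmetic operations.

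\section{Main results}\label{sec:main}

\subsection{An extremal monotone function}

\begin{theorem}[Little energy is visible from any \(\theta s\) coordinates]\label{thm:example}
For every \(\theta\in(0,1)\) there is \(c_\theta>0\) with the following property. Let \(0<b\le s\tau\), and suppose that \(\log(e+b/(s\tau^2))\le c_\theta s^{1/3}\). Then there is a monotone function \(g:\Hs\to[0,1]\) such that
\begin{enumerate}[label=(\roman*)]
\item \(I^{(2)}(g)\le b\);
\item \(I_T(g)\le\tau^2|T|\) for every \(T\subseteq[s]\) with \(|T|\le\theta s\);
\item \(\Var g\ge c_\theta\min\{1,\Phi(b,s\tau^2)\}\).
\end{enumerate}
If \(b\le s\tau^2\), then (ii) holds for all \(T\subseteq[s]\).
\end{theorem}

For singletons, (ii) says that \(\E\Delta_ig\le\tau\). Together with (i), this alone forces \(\Var g\le\min\{1,\Phi(b,s\tau^2)\}\), by Lemma~\ref{lem:talagrand}. So (iii) is optimal up to the constant, and imposing (ii) on all sets of size up to \(\theta s\) costs no more than imposing it on singletons. The condition \(b\le s\tau\) loses nothing, because \(\norm{\Delta_ig}_2^2\le\E\Delta_ig\).

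\subsection{Lower bounds with unknown support}

The next theorem does not need Assumption~\ref{ass:window}, and it is uniform in the budget.

\begin{theorem}[Lower bound for restricted estimators]\label{thm:lower}
For every \(\theta\in(0,1)\) and \(\sigma>0\) there exist \(c>0\) and \(s_0\) such that the following holds. If
\[
  B>0,\qquad s\ge s_0,\qquad d\ge s^{12/(1-\theta)},\qquad n\le s^5\log d,
\]
then every \(\theta\)-restricted estimator satisfies
\[
  \oR(\wh f)\ge c\,\Psi .
\]
The bound already holds over a subclass consisting of one constant function and of functions \(g(x_{J_1},\ldots,x_{J_s})\), for a single monotone \(g\) known to the estimator.
\end{theorem}

\begin{corollary}[Rates in the logarithmic window]\label{cor:rates}
Fix \(\theta\in(0,1)\). Under Assumption~\ref{ass:window}, the following hold for all sufficiently large \(n\), uniformly in \(d\), with implicit constants that do not depend on \(B\).
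\begin{enumerate}[label=(\roman*)]
\item \(R_n^*(\cM)\asymp B/s+\min(1,B,\lambda)\).
\item If \(\Psi\le B/s\), then \(\oR(\wh f_{\rm scr})\asymp R_n^*(\cM)\asymp B/s\).
\item If \(\Psi\ge B/s\), then the infimum of \(\oR\) is of order \(\Psi\) over streaming estimators, of order \(\Psi\) over query estimators, and at least of order \(\Psi\) over low-degree estimators.
\end{enumerate}
\end{corollary}

Thus the known-support rate \(1/\log n\) is statistically attainable exactly when
\[
  \log d\lesssim\frac{n}{\log^2n}.
\]
Restricted estimators can attain it only when
\[
  \log d\lesssim\frac{n(\log\log n)^2}{\log^4n},
\]
and forward screening does attain it in that range. At \(\log d\asymp n/\log^2n\), their risk is at least of order \(1/\log\log n\).

\section{Discussion and connections}\label{sec:discussion}

\paragraph{A quadratic gap for a known link.}
Theorem~\ref{thm:lower} is also informative when \(d\) is only polynomial in \(s\). Take \(B=s\), so that the budget is vacuous. Then \(\Psi\asymp1\) as long as \(n\le s^2\log(d)/\log^2s\). Yet the subclass in the theorem has at most \(d^s+1\) elements, so least squares over it has risk \(O(s\log(d)/n)\), by the hold-out lemma of \citet{biauB}. Gaps between \(s\) and \(s^2\) are familiar in sparse principal component analysis \citep{berthet2013} and in sparse single-index models with non-monotone links; see \citet{chen2026}. In those problems the first-order signal vanishes. Monotonicity forbids this, but nearly the same gap remains.

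\paragraph{Learning juntas by queries.}
For a fixed link, \citet{joshi2024} characterize the exponent of \(d\) in the query complexity of support recovery, with constants depending on the link. For monotone links, this exponent is one. Theorem~\ref{thm:lower} shows that it can be nearly \(s\) when the queries are only as accurate as a sample that suffices for the exhaustive search.

\paragraph{Influences and coalitions.}
Our function is a clipped count of the satisfied terms of a random monotone formula in disjunctive normal form. Such formulas were used by \citet{talagrand1996}, and \citet{bourgain2014} combine random clauses with a union bound over coalitions. The share of variance explained by a set of coordinates is studied, under the name of clue, by \citet{galicza2020}. The additional feature needed here is a bound that is linear in \(|T|\), has the optimal slope, and holds for all \(|T|\le\theta s\) under a prescribed budget.

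\paragraph{Scope of the lower bounds.}
We do not prove a matching upper bound within the low-degree class. We also leave open whether the bound \(c\Psi\) extends to all polynomial-time estimators under a standard hypothesis, such as the hardness of noisy sparse parities.

\appendix
\section{Appendix: Main proofs}

\subsection{Proof of Proposition~\ref{prop:screening}}

We need a conditional, two-function form of Talagrand's inequality. The proof is the usual semigroup argument; see \citet{cordero2012}.

\begin{lemma}\label{lem:talagrand}
For real functions \(f,g\) on a cube and a set \(A\) of coordinates, let
\[
  U=\sum_{i\notin A}\bigl\langle\E_A|\Delta_if|,\E_A|\Delta_ig|\bigr\rangle,
  \qquad
  V=\sum_{i\notin A}\norm{\Delta_if}_2\norm{\Delta_ig}_2 .
\]
Then \(\langle f-\E_Af,g\rangle\le\Phi(V,U)\).
\end{lemma}

\begin{proof}
Freeze the coordinates in \(A\) and work on the remaining cube. Let \(\mathsf T_t\) multiply \(\chi_S\) by \(t^{|S|}\). Comparing Fourier expansions gives
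\[
  \Cov(f,g)=\frac14\sum_{i\notin A}\int_0^1\langle\Delta_if,\mathsf T_t\Delta_ig\rangle\,dt .
\]
Hypercontractivity states that \(\norm{\mathsf T_{\sqrt t}h}_2\le\norm h_{1+t}\) \citep[Chapter~9]{odonnell2014}. Moreover \(\norm h_{1+t}\le\norm h_1^\alpha\norm h_2^{1-\alpha}\) with \(\alpha=(1-t)/(1+t)\). The integrand is therefore at most
\[
  \bigl(\norm{\Delta_if}_1\norm{\Delta_ig}_1\bigr)^\alpha
  \bigl(\norm{\Delta_if}_2\norm{\Delta_ig}_2\bigr)^{1-\alpha}.
\]
Sum over \(i\) and average over the frozen coordinates. By the H\"older and Cauchy--Schwarz inequalities, the result is at most \(U^\alpha V^{1-\alpha}\). This settles the case \(U=0\). Otherwise, since \(U\le V\) and \(\alpha\ge(1-t)/2\),
\[
  \langle f-\E_Af,g\rangle
  \le\frac V4\int_0^1\Bigl(\frac UV\Bigr)^{(1-t)/2}dt
  \le\frac V4\min\Bigl\{1,\frac2{\log(V/U)}\Bigr\}
  \le\Phi(V,U).\qedhere
\]
\end{proof}

Fix \(f\in\cM\) and a set \(J\) of \(s\) coordinates containing its support. Below, \(C\) depends only on \(\sigma\).

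\emph{Selection.}
Let \(F(x)=\E[W_1\mid X_1=x]\). Clipping is nondecreasing, and it has no effect when \(|\varepsilon_1|\le2\sigma\). This event has probability at least \(3/4\), so \(\Delta_iF\ge\frac34\Delta_if\). Hence \(\E Z(i,u)=\frac12\langle u,\Delta_iF\rangle\) vanishes for \(i\notin J\) and is always at least \(\frac38\langle u,\Delta_if\rangle\).

The summands of \(Z(i,u)\) are bounded by \(a\) and have second moment at most \(a^2\norm u_2^2\). As \(n_1\ge n/3\), Bernstein's inequality gives
\begin{equation}\label{eq:good}
  |Z(i,u)-\E Z(i,u)|\le t(u)
\end{equation}
with probability at least \(1-2e^{-4\ell}\). For large \(n\), there are at most \(2^sd(1+|\cN|)\le e^{3\ell}\) triples with \(A\subsetneq J\), \(i\notin A\) and \(u\in\cU(A)\). So \eqref{eq:good} holds for all of them with probability at least \(1-2e^{-\sqrt n}\). On this event, by induction, only elements of \(J\) are selected. The final set \(A\) then satisfies
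\begin{equation}\label{eq:stop}
  \langle u,\Delta_if\rangle\le6\,t(u)\qquad\text{for all }i\in J\setminus A\text{ and }u\in\cU(A).
\end{equation}

\emph{The omitted coordinates.}
Take \(u=1\) in \eqref{eq:stop} and use \(0\le\Delta_if\le1\). This gives \(\norm{\Delta_if}_2^2\le\min(1,6t(1))\le C\tau\) for \(i\in J\setminus A\), and hence
\begin{equation}\label{eq:omitted}
  \sum_{i\notin A}\norm{\Delta_if}_2^2\le Cb,\qquad b=\min(B,s\tau).
\end{equation}
If \(\log d<\sqrt n\), Poincar\'e's inequality already gives \(\norm{f-\E_Af}_2^2\le Csn^{-1/4}=o(1/s)\).

Suppose now that \(\log d\ge\sqrt n\), so that \(s\tau^2=\lambda\). Truncate \(f\) at degree \(D\), round each coefficient toward zero to a multiple of \(1/n\), and clip to \([0,1]\). None of these operations increases \(\norm{\Delta_i\cdot}_2\). The resulting function \(g\) thus satisfies
\[
  \norm{\Delta_ig}_2\le\norm{\Delta_if}_2,
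  \qquad
  \norm{f-g}_2^2\le\frac B{4(D+1)}+\frac N{n^2}.
\]
The family \(\cN\) is invariant under permutations of the coordinates, so \(u_i=\E_A|\Delta_ig|\) belongs to \(\cU(A)\) for each \(i\in J\setminus A\). Also \(\norm{u_i}_2\le\norm{\Delta_if}_2\). By \eqref{eq:stop}, \eqref{eq:omitted} and Cauchy--Schwarz, the quantities of Lemma~\ref{lem:talagrand} satisfy
\[
  V\le Cb,\qquad
  U=\sum_{i\in J\setminus A}\langle u_i,\Delta_if\rangle\le C\bigl(\sqrt{\lambda b}+\lambda\bigr).
\]
With \(\xi=b/\lambda\), we have \(e+\xi/(1+\sqrt\xi)\ge e-1+\sqrt\xi\ge\sqrt{e+\xi}\). Therefore \(\Phi(V,U)\le C\Phi(b,\lambda)\). Now
\[
  \norm{f-\E_Af}_2^2=\langle f-\E_Af,g\rangle+\langle f-\E_Af,f-g\rangle,
\]
and the last term is at most \(\frac12\norm{f-\E_Af}_2^2+\frac12\norm{f-g}_2^2\). We obtain
\[
  \norm{f-\E_Af}_2^2\le C\Phi(b,\lambda)+\frac B{4(D+1)}+\frac N{n^2}.
\]

\emph{Projection.}
Given the first half of the sample, each of the at most \(N\) estimated coefficients is unbiased, with variance at most \(2(1+\sigma^2)/n\). The conditional risk is thus at most
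\[
  \norm{f-\E_Af}_2^2+\frac B{4(D+1)}+\frac{2(1+\sigma^2)N}{n}.
\]
The loss never exceeds \(1\), and \(D+1\ge\eta s\). Since \(N/n\) and \(e^{-\sqrt n}\) are \(o(1/s)\), the risk bound follows.

\emph{Queries.}
Obtain \(Z(i,u)\) from the query \((1+W\chi_{\{i\}}u/a)/2\), with \(\delta=e^{-4\ell}\). Then \eqref{eq:tolerance} implies \eqref{eq:good}. Obtain each coefficient from the query \((1+Y'\chi_S/\log n)/2\), with \(\delta=1/(2n)\), where \(Y'\) is the response clipped to \([-\log n,\log n]\). Its error, including the clipping bias, is \(O(n^{-1/2}\log^2n)\), so the squared errors add up to \(o(1/s)\). There are at most \(sd(1+|\cN|)+N=d^{1+o(1)}\) queries, and their levels \(\delta\) sum to at most one. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

Choose \(\beta\in(0,1/4]\) such that \(\kappa=2^{\beta+H_2(\beta)}\sqrt\theta<1\).

\begin{lemma}[A well-spread family of terms]\label{lem:terms}
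There is \(w_0=w_0(\theta)\) such that the following holds for integers \(w\ge w_0\) and \(s\ge40w^3\). Put \(q=2^{-\beta w}\). There are subsets \(E_a\) of \([s]\), each of size \(w\), such that \(G(x)=\sum_a\prod_{i\in E_a}x_i\) and its mean \(\nu\) satisfy
\begin{equation}\label{eq:G1}
  \frac{sq}{2w}\le\nu\le\frac{2sq}w,\qquad \Var G\le2\nu,\qquad I^{(2)}(G)\le36\,sq,
\end{equation}
and
\begin{equation}\label{eq:G2}
  I_T(G)\le38\,q^2|T|\qquad\text{whenever }|T|\le\theta s .
\end{equation}
\end{lemma}

\begin{proof}
Put \(r=q2^w\) and \(R=r^2/(w2^w)\). For \(w_0\) large, \(R\ge1\). Draw \(M=\lceil sr/w\rceil\le2sr/w\) independent uniform subsets \(E_a\) of size \(w\). For a fixed set \(T\) and an integer \(k\),
\begin{equation}\label{eq:hyper}
  \mathbb P\{|E_a\cap T|\ge k\}\le\binom wk\Bigl(\frac{|T|}s\Bigr)^k .
\end{equation}

\emph{Step 1: few terms are almost contained in any \(T\).}
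Let \(1\le t=|T|\le\theta s\), and call \(E_a\) heavy for \(T\) if \(|E_a\cap T|\ge(1-\beta)w\). For \(w\ge8\), this threshold is at least \(w/2+2\). By \eqref{eq:hyper}, a term is heavy with probability \(p\le2^{wH_2(\beta)}\theta^{w/2}(t/s)^2\). For \(w_0\) large, it follows that
\[
  \frac{eMp}{tR}\le2e\,\kappa^w\,\frac ts\le\frac t{10es}.
\]
By Chernoff's bound, the probability that at least \(tR\) terms are heavy is at most \((eMp/(tR))^{tR}\le(t/(10es))^t\). There are at most \((es/t)^t\) sets of size \(t\). With probability at least \(1-\sum_{t\ge1}10^{-t}=8/9\), every nonempty \(T\) with \(|T|\le\theta s\) therefore has at most \(R|T|\) heavy terms.

\emph{Step 2: removing irregular terms.}
Call \(E_a\) regular if each of its elements lies in at most \(2r\) other terms, and if
\[
  \sum_{a'\ne a:\ |E_a\cap E_{a'}|\ge2}2^{|E_a\cap E_{a'}|}\le r .
\]
The number of other terms containing a given element is binomial with mean at most \(r\). By Chebyshev's inequality, the first condition fails with probability at most \(w/r\le1/10\). By \eqref{eq:hyper}, the displayed sum has mean at most
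\[
  \frac{sr}w\sum_{k\ge2}\frac{(2w^2/s)^k}{k!}\le\frac{4rw^3}s\le\frac r{10}.
\]
A term is thus irregular with probability at most \(1/5\). With probability at least \(3/5\), at least half of the terms are regular. Fix an outcome for which this and the conclusion of Step~1 both hold, and keep only the regular terms. The bounds on \(\nu\) follow. Each coordinate \(i\) now lies in at most \(3r\) terms, and
\begin{equation}\label{eq:pairs}
  \sum_{a\ne a':\ i\in E_a\cap E_{a'}}2^{|E_a\cap E_{a'}|}\le3r(2\cdot2r+r)=15r^2 .
\end{equation}

\emph{Step 3: moments.}
The monomials indexed by \(a\) and \(a'\) have covariance \(4^{-w}(2^{|E_a\cap E_{a'}|}-1)\). By \eqref{eq:pairs},
\[
  \Var G\le\nu+15sq^2\le(1+30wq)\nu\le2\nu
\]
for \(w_0\) large. For any set \(T\) and any \(i\in T\), expanding the square gives
\[
  \norm{\E_T\Delta_iG}_2^2=2\cdot4^{-w}\sum_{a,a':\ i\in E_a\cap E_{a'}}2^{|E_a\cap E_{a'}\cap T|}.
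\]
Sum over \(i\in T\) and apply \eqref{eq:pairs} to the pairs \(a\neq a'\). With \(t=|T|\),
\[
  I_T(G)\le30q^2t+2\cdot4^{-w}\sum_a|E_a\cap T|\,2^{|E_a\cap T|}.
\]
Note that \(\sum_a|E_a\cap T|\le3rt\). For \(T=[s]\), we get \(I^{(2)}(G)\le30q^2s+6qs\le36sq\). For \(t\le\theta s\), the terms that are not heavy satisfy \(2^{|E_a\cap T|}\le r\), so they contribute at most \(3r^2t\) to the last sum. The heavy ones contribute at most \(Rt\,w2^w=r^2t\). This proves \eqref{eq:G2}.
\end{proof}

\emph{Choice of the parameters.}
Let \(\xi=b/(s\tau^2)\) and \(\xi_0=2^{\beta w_0}\). If \(\xi\le\xi_0\), take \(w=q=1\) and \(G(x)=\sum_ix_i\). Then \eqref{eq:G1} holds, and the inequality in \eqref{eq:G2} holds for every \(T\). If \(\xi>\xi_0\), apply the lemma with \(w=\lceil\beta^{-1}\log_2\xi\rceil\), which is permitted when \(c_\theta\) is small enough. Then \(1/(2\xi)\le q\le1/\xi\). In both cases, \(q\xi\le\xi_0\) and \(w\le C_\theta\log(e+\xi)\).

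Put \(c_1=1/(256\xi_0)\) and \(h^2=c_1\min(b,w)/(sq)\). Let \(g\) be the function \(\frac12+h(G-\nu)\), clipped to \([0,1]\). Then \(0\le\Delta_ig\le h\Delta_iG\) pointwise. Thus \(g\) is monotone, and \(I_T(g)\le h^2I_T(G)\) for every \(T\). Since
\[
  36h^2sq\le b,\qquad 38h^2q^2\le38c_1q\xi\tau^2\le\tau^2,
\]
we obtain (i), (ii), and the last assertion of the theorem.

\emph{The variance survives clipping.}
By \eqref{eq:G1}, \(h^2\nu\le2c_1\le1/128\). We also have \(h^2\le2c_1\). This is immediate in the first case, and in the second it follows from \(h^2\le2c_1b\xi/s=2c_1(b/(s\tau))^2\). Hence \(h\le1/4\), and by Chebyshev's inequality the event \(\{h|G-\nu|\le1/4\}\) has probability at least \(3/4\).

Let \(Z\) be uniform on \(\Hs\), and let \(Z^{(a)}\) be \(Z\) with the coordinates in \(E_a\) set to one. Then
\[
  \Cov(G,g)=\sum_a2^{-w}\,\E\bigl[g(Z^{(a)})-g(Z)\bigr].
\]
Each difference is nonnegative. If \(Z^{(a)}\ne Z\), then \(G(Z^{(a)})\ge G(Z)+1\). If in addition \(h|G(Z)-\nu|\le1/4\), the difference is at least \(h\). These two conditions hold together with probability at least \(1/4\), so \(\Cov(G,g)\ge h\nu/4\). By Cauchy--Schwarz,
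\[
  \Var g\ge\frac{(h\nu/4)^2}{2\nu}=\frac{h^2\nu}{32}\ge\frac{c_1}{64}\min\Bigl(\frac bw,1\Bigr),
\]
which gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ssec:lower}

\subsubsection*{The planted model}

Put \(\theta'=(1+\theta)/2\) and \(\gamma=(1-\theta)/500\). Let \(\varphi\) be the density of \(N(0,\sigma^2/2)\), and set
\[
  \varphi_1(y)=\max_{0\le u\le1}|\varphi'(y-u)|,
  \qquad
  K=1+\int_\R\frac{\varphi_1(y)^2}{\min_{0\le u\le1}\varphi(y-u)}\,dy<\infty .
\]
Take \(\tau^2=\gamma\log(d)/(Kn)\) and \(b=\min(B,s\tau)\). Then \(b/(s\tau^2)\le1/\tau\le(Ks^5/\gamma)^{1/2}\), so Theorem~\ref{thm:example} applies with \(\theta'\) when \(s_0\) is large. Multiply the function it provides by \(\min(1,\sigma)\), and call the result \(g\). Write \(\bar g\) for its mean and \(v\) for its variance. Since \(\Phi\) is monotone and homogeneous, \(v\ge c\Psi\). It remains to prove that \(\oR(\wh f)\ge v/8\).

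Let \(d'=\lfloor d/s\rfloor\ge d/(2s)\), and cut the first \(sd'\) coordinates into \(s\) consecutive blocks of size \(d'\). Under the prior \(\pi\), the index \(J_k\) is uniform in the \(k\)-th block, independently for \(k\in[s]\). The model \(P_J\) has regression function \(f_J(x)=g(x_{J_1},\ldots,x_{J_s})\) and error density \(\varphi\).

In the null model \(P_0\), the response is independent of the design and has density \(\bar\varphi(y)=\E\varphi(y-g(Z))\), with \(Z\) uniform on \(\Hs\). This model is admissible. Its regression function is the constant \(\bar g\), and by Hoeffding's lemma its error is sub-Gaussian with parameter \(\sigma^2/4+\sigma^2/2\). We write \(\E_0\) and \(\E_J\) for expectations under these models.

The likelihood ratio for one observation is \(L_J=\varphi(y-f_J(x))/\bar\varphi(y)\). For the whole sample, it has the form \(\bL_J=\bL(X^{J_1},\ldots,X^{J_s};\bY)\), where \(\bL(\cdot\,;\bY)\) is a probability density with respect to the uniform law. Given \(J\) and \(J'\), let \(T=\{k:J_k=J'_k\}\) be their overlap.

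\begin{lemma}[Overlap bound]\label{lem:overlap}
We have \(\E_0[L_JL_{J'}]=1+\rho(T)\), where \(0\le\rho(T)\le K\) for all \(T\), and
\[
  n\rho(T)\le\gamma|T|\log d\qquad\text{if }|T|\le\theta's .
\]
\end{lemma}

\begin{proof}
Integrating out the coordinates that are not shared gives
\[
  \rho(T)=\int_\R\frac{\Var\bigl(\E_T\,\varphi(y-g)\bigr)}{\bar\varphi(y)}\,dy .
\]
The variance is at most \(\varphi_1(y)^2\), so \(\rho(T)\le K\). Since \(g\) is monotone, \(|\Delta_i\varphi(y-g)|\le\varphi_1(y)\Delta_ig\) pointwise. Hence \(|\E_T\Delta_i\varphi(y-g)|\le\varphi_1(y)\E_T\Delta_ig\). By Poincar\'e's inequality, the variance is also at most \(\varphi_1(y)^2I_T(g)\). Thus \(\rho(T)\le KI_T(g)\le K\tau^2|T|\) for \(|T|\le\theta's\).
\end{proof}

For the first two classes, we show that the outputs under \(P_0\) and under \(P_J\), with \(J\sim\pi\), can be coupled so that they agree with probability at least \(1/2\). When they agree, the two losses add up to at least \(\norm{f_J-\bar g}_2^2/2=v/2\). This gives \(2\oR(\wh f)\ge v/4\). It is enough to construct the coupling for each value of the seed.

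\subsubsection*{Streaming estimators}

We use the rectangle property and the superadditivity of information, two standard tools of communication complexity \citep{baryossef2004,shamir2014}. Attach the leftover columns to the last block. Let \(\Sigma\) list the memory states at the end of every block in every pass. It has at most \(sPm\) bits, and together with \(\bY\) it determines the output.

Given \(\bY\), prescribing \(\Sigma\) imposes a separate condition on each block. Under \(P_0\), the blocks are therefore independent given \((\bY,\Sigma)\). Draw \(J\sim\pi\) independently of the data. Given \((\bY,\Sigma)\), the columns \(X^{J_1},\ldots,X^{J_s}\) are then independent. Denote their densities with respect to the uniform law by \(u_1,\ldots,u_s\). The density of \((\bY,\Sigma)\) under the mixture of the \(P_J\), relative to \(P_0\), is
\[
  \Gamma=\E_z\Bigl[\bL(z_1,\ldots,z_s;\bY)\prod_ku_k(z_k)\Bigr],
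\]
where \(z_1,\ldots,z_s\) are independent and uniform on \(\{0,1\}^n\).

For nonnegative numbers, \(1-\prod_ku_k\le\sum_k(1-u_k)_+\). The \(k\)-th marginal of \(\bL\) has second moment \((1+\rho(\{k\}))^n\le d^\gamma\) under \(\E_0\E_z\). Moreover \((1-u)_+^2\le2(u\log u-u+1)\). By Cauchy--Schwarz, the total variation distance between the two laws of \((\bY,\Sigma)\) satisfies
\[
  \E_0(1-\Gamma)_+\le d^{\gamma/2}\sum_k\bigl(2\,\E_0\E_z[u_k\log u_k]\bigr)^{1/2}.
\]
Under \(P_0\), the columns are independent and uniform given \(\bY\). Writing \(\mathrm I\) for mutual information, convexity and superadditivity give
\[
  \sum_k\E_0\E_z[u_k\log u_k]
  \le\frac1{d'}\sum_{i=1}^d\mathrm I(X^i;\Sigma\mid\bY)
  \le\frac{\mathrm I(X^1,\ldots,X^d;\Sigma\mid\bY)}{d'}
  \le\frac{sPm}{d'}.
\]
The distance is thus at most \((4s^3d^{\gamma+\theta-1})^{1/2}\). As \(d^{1-\theta}\ge s^{12}\), this is at most \(2s^{-4}\le1/2\), and the coupling exists.

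\subsubsection*{Query estimators}

We adapt the average-correlation argument of \citet{feldman2017}. Let \(Q=d^{\theta s}\). For a query \((\psi,\delta)\), put \(\ell=\log(1/\delta)\ge\log2\) and \(\alpha=\max(\delta,1/Q)/16\). We claim that
\[
  S=\Bigl\{J:\ \E_J\psi-\E_0\psi>\tfrac14\sqrt{\Var_0(\psi)\,\ell/n}\Bigr\}
\]
has prior probability less than \(\alpha\).

Suppose not, and draw \(J,J'\) independently from \(\pi\) conditioned on \(S\). Average the identity \(\E_J\psi-\E_0\psi=\E_0[(\psi-\E_0\psi)(L_J-1)]\) over \(J\), and apply Cauchy--Schwarz. This yields
\begin{equation}\label{eq:avg}
  \E\rho(T)\ge\frac\ell{16n}.
\end{equation}
Let \(\omega=d'/s\), so that \(\omega\ge d/s^3\ge d^{1-(1-\theta)/4}\). For fixed \(J\), the mean of \(\omega^{|T|}\) under the unconditioned law of \(J'\) is at most \((1+\omega/d')^s\le e\). After conditioning, \(\E\omega^{|T|}\le e/\alpha\). The inequalities of Jensen and Markov give
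\[
  \E|T|\le\frac{\log(16e)+\ell}{\log\omega}\le\frac{10\,\ell}{\log d},
  \qquad
  \mathbb P\{|T|>\theta's\}\le16eQ\,\omega^{-\theta's}\le16e\,d^{-(1-\theta)s/4}.
\]
Since \(n\le s^5\log d\le d^2\), Lemma~\ref{lem:overlap} implies, for \(s_0\) large,
\[
  \E\rho(T)\le\frac{10\gamma\ell}n+16eK\,d^{-(1-\theta)s/4}\le\frac\ell{25n}.
\]
This contradicts \eqref{eq:avg} and proves the claim.

Let \(v_0=\Var_0(\psi)\) and \(\psi'=(\psi-\E_0\psi)^2\). Then \(\Var_0(\psi')\le\E_0\psi'=v_0\). Apply the claim to \(\psi\), \(1-\psi\), \(\psi'\) and \(1-\psi'\). For \(J\) outside a set of prior probability at most \(4\alpha\),
\[
  |\E_J\psi-\E_0\psi|\le\tfrac14\sqrt{v_0\ell/n},
  \qquad
  |\E_J\psi'-v_0|\le\tfrac14\sqrt{v_0\ell/n}.
\]
If \(v_0\le\ell/n\), the first difference is at most \(\ell/n\). If \(v_0>\ell/n\), then
\[
  \Var_J(\psi)=\E_J\psi'-(\E_J\psi-\E_0\psi)^2\ge v_0/2 .
\]
In both cases, \(\E_0\psi\) is an admissible answer under \(P_J\).

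Under \(P_0\), answer each query by \(\E_0\psi\). Under \(P_J\), give the same answer when it is admissible, and answer \(\E_J\psi\) otherwise. Along the null run, the numbers \(4\alpha\) sum to at most \(4(1+1)/16=1/2\). The two runs therefore coincide with prior probability at least \(1/2\).

\subsubsection*{Low-degree estimators}

Write \(\oR=\oR(\wh f)\), and assume that \(\oR\le v\), since otherwise there is nothing to prove. We work in the Hilbert space of random functions on \(\Hd\), with squared norm \(\norm h_*^2=\E_0\norm h_2^2\). Let \(\Pi\) be the orthogonal projection onto the subspace of low-degree estimators, and set
\[
  \Lambda=\sum_J\pi(J)\,\bL_J\,(f_J-\bar g).
\]
The function \(h=\wh f-\bar g\) is fixed by \(\Pi\). Since the null model is admissible, \(\norm h_*^2\le v\). Expanding the loss gives
\begin{equation}\label{eq:lowdeg}
  \oR\ge\sum_J\pi(J)\,\E_J\norm{h-(f_J-\bar g)}_2^2
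  \ge v-2\langle h,\Lambda\rangle_*
  \ge v-2\sqrt v\,\norm{\Pi\Lambda}_* .
\end{equation}

Let \(\Pi_1\) and \(\Pi_2\) keep the monomials with few columns and with few rows, respectively. Distinct monomials are orthogonal under \(P_0\), given \(\bY\). Hence
\[
  \norm{\Pi\Lambda}_*^2\le\sum_{r=1}^2\sum_{J,J'}\pi(J)\pi(J')\,
  \langle f_J-\bar g,f_{J'}-\bar g\rangle\;\E_0[\Pi_r\bL_J\cdot\Pi_r\bL_{J'}].
\]
The inner product equals \(\Var(\E_Tg)\). It lies in \([0,v]\) and vanishes when \(T=\emptyset\). We claim that the last factor is at most \((2\sqrt d)^{|T|}\).

For \(r=1\), only monomials supported on the shared columns contribute, and they have the same coefficient in \(\bL_J\) and \(\bL_{J'}\). Those supported within the columns indexed by \(U\subseteq T\) contribute \((1+\rho(U))^n\) in total. Summing over \(U\subseteq T\) with \(|U|\le\theta s\) gives at most \(2^{|T|}d^{\gamma|T|}\).

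For \(r=2\), the factor equals \(\sum_{k\le D_0}\binom nk\rho(T)^k\), where \(D_0=s\log(d)/(40\log s)\). If \(|T|\le\theta's\), this is at most \(d^{\gamma|T|}\). Otherwise \(|T|>s/2\), and we use \(n\le s^5\log d\) to bound it, for \(s_0\) large, by
\[
  s^{5D_0}\bigl(1+s^{-5}K\bigr)^n\le d^{s/8+K}\le d^{|T|/2}.
\]
This proves the claim. The overlap equals a given set \(T\) with probability at most \((d')^{-|T|}\). Since \(d\ge s^{12}\), for \(s_0\) large,
\begin{equation}\label{eq:norm}
  \norm{\Pi\Lambda}_*^2\le2v\Bigl[\Bigl(1+\frac{2\sqrt d}{d'}\Bigr)^s-1\Bigr]\le\frac v{16}.
\end{equation}
By \eqref{eq:lowdeg}, \(\oR\ge v/2\). \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

(i) The clipped sample mean has risk at most \(\min\{1,B/4+(1+\sigma^2)/n\}\). Together with \eqref{eq:biau}, this gives the upper bound. The term \(B/s\) of the lower bound is also in \eqref{eq:biau}, and it dominates \(\lambda\) when \(d<s^{24}\).

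For \(d\ge s^{24}\), we use the second-moment method, as in sparse linear regression \citep{ingster2010}. Repeat the construction of Section~\ref{ssec:lower} with \(\theta=1/2\) and \(b=\min(1,B,s\tau^2)\). Then \(b\le s\tau\) and \(b\le s\tau^2\), so Theorem~\ref{thm:example} applies for large \(s\), and \(v\ge c\min(1,B,\lambda)\). By the last assertion of that theorem, the proof of Lemma~\ref{lem:overlap} gives
\[
  \E_0[\bL_J\bL_{J'}]=(1+\rho(T))^n\le d^{\gamma|T|}
\]
for every overlap \(T\). Thus \eqref{eq:lowdeg} and \eqref{eq:norm} hold for every estimator, with the identity in place of \(\Pi\) and with no upper bound on \(n\). Hence \(R_n^*(\cM)\ge v/2\).

(ii) This follows from Proposition~\ref{prop:screening} and \eqref{eq:biau}.

(iii) Since \(\Psi\le\sqrt{s\lambda}\), the hypothesis gives \(\lambda\ge B^2/s^3\ge s^{-4}\) for large \(n\). Thus \(\log d\ge n/s^5\ge\sqrt n\), and all the conditions of Theorem~\ref{thm:lower} hold. This proves the three lower bounds. In the same range, \(\wh f_{\rm scr}\) satisfies \(Pm=O(s^2(n+\log d))\le d^\theta\), and its query version asks fewer than \(d^{\theta s}\) queries. Proposition~\ref{prop:screening} gives the two upper bounds. \qed

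\end{document}
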